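\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{Sharp Degree Bounds for Separating Point Clouds\\ up to a Prescribed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomials invariant to rotations and permutations separate all clouds of $n$ points in $\R^3$ only when their degree is of order $n^2$. We ask what the invariants of a fixed degree $D$ determine when $n$ is arbitrarily large. We prove that two clouds in the unit ball on which these invariants agree can be aligned to root mean square deviation $O(D^{-2/3})$, whatever the number of points, and we construct clouds for which this rate is attained. Thus accuracy $\eps$ requires degree $\Theta(\eps^{-3/2})$, whereas $\Theta(\eps^{-1})$ is enough when only permutations are factored out. For the $p$-Wasserstein distance with $1<p<\infty$, the sharp degree is $\Theta(\eps^{-2+1/p})$. At $p=1$ this formula fails by a logarithmic factor. As a consequence, we determine up to constants how well Lipschitz functions of a large point cloud can be approximated by applying an arbitrary readout to invariants of degree $D$.
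\end{abstract}

\section{Introduction}
Many models for molecules and shapes access a point cloud through polynomials that do not change when the points are rotated or relabeled. Moment tensor potentials \citep{shapeev} and the atomic cluster expansion \citep{drautz} are organized around such invariants, and Tensor Field Networks \citep{tfn} and MACE \citep{mace} are able to generate them. Any implementation has to truncate the invariants, and the basic truncation parameter is the degree.

The usual criterion for a truncation is \emph{completeness}: the retained invariants should distinguish any two clouds that are not congruent. \citet{hordan} recently showed that for $n$ points in $\R^3$ the degree needed for completeness is $\Theta(n^2)$. This is far above the degrees used in practice, and the result gives no guarantee at lower degree. On the other hand, their counterexamples are very close to being congruent. They consist of two counter-rotating polygons, and the pairs that defeat degree $D$ can be aligned to within $O(1/D)$. This leads to the following question:
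\begin{center}
\emph{How far apart can two point clouds be, if all invariants of degree at most $D$ agree on them?}
\end{center}
Without rotations the invariants are the moments of the cloud, and the answer is of order $1/D$. Together with the polygons, this suggests that the answer with rotations is $1/D$ as well.

We show that it is not. In root mean square deviation (RMSD) after optimal alignment and relabeling, the answer is $\Theta(D^{-2/3})$ once $n$ is large, and the upper bound holds for every $n$. Rotation invariance therefore has a polynomial price. The extremal clouds are of a new kind: they carry a preferred direction that is invisible to moments of low degree, but is expensive to change by moving points.

Our contributions are the following.
\begin{enumerate}
\item Matching lower and upper bounds of order $D^{-p/(2p-1)}$ on the $p$-Wasserstein distance between clouds with the same invariants of degree $\le D$, for every $1<p<\infty$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
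\item A proof that the rate $1/D$ fails even at $p=1$, where the answer lies between $\log D/D$ and $\log^2D/D$ (Proposition~\ref{prop:one}).
\item The sharp approximation rate of models built on invariants of bounded degree, and separation guarantees for Tensor Field Networks and MACE that do not depend on $n$ (Section~\ref{sec:models}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Separating invariants}
The closest work is \citet{hordan}, whose setting we adopt. Our lower bounds use their idea of turning parts of a cloud against each other. Their bounds, like the general degree bounds of invariant theory \citep{derksenkemper}, concern exact separation. \citet{shaska} measure the fibers of descriptors of band-limited shapes, such as the power spectrum, in the orbit distance. \citet{dym26} prove completeness of a non-polynomial architecture with only scalar and vector features. We are not aware of an earlier rate for the question above that is uniform in $n$.

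\paragraph{Moments and Wasserstein distance}
In the absence of rotations, the relation between matching moments and Wasserstein distance is well understood; see \citet{kong} and \citet{rigollet} for the line, and \citet{catala} for the torus. These results do not settle our question, because clouds with equal invariants of degree $D$ need not have equal moments of comparable degree in any frame.

\paragraph{Sources of the techniques}
The proofs draw on signature curves of binary forms \citep[Ch.~8]{olver}, whose degrees are studied in a more general setting by \citet{kogan}, and on the Helly property of cosets \citep{domokos}. The coupling in Appendix~\ref{app:coupling} combines the constancy of the Christoffel function on an orbit \citep[cf.][]{barvinok} with a smoothed, weighted form of the commutator estimate for Christoffel--Darboux kernels \citep{simon}. The transport estimate in Appendix~\ref{app:transport} is a polynomial version of the usual multiscale bound \citep{fournier}. Partial sums of the exponential series were used for equal-weight quadrature by \citet{kuijlaars}.

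\subsection{Notation}
A point cloud is a matrix $X=(x_1,\dots,x_n)\in\R^{3\times n}$, and $\B_n$ is the set of clouds with $\|x_j\|\le1$ for all $j$. The \emph{moments} of degree $t$ are the sums $\sum_jx_j^\alpha$ with $|\alpha|=t$. By a classical theorem \citep{weyl}, the $S_n$-invariant polynomials of degree $\le D$ are spanned by products of moments of total degree $\le D$.

Throughout, $H$ is one of the groups $SO(3)$, $O(3)$, $SE(3)$, $E(3)$. We write $X\sim_DY$ if all $H\times S_n$-invariant polynomials of degree $\le D$ agree on $X$ and $Y$. For $1\le p<\infty$ let
\[
\W_p(X,Y)=\min_{\sigma\in S_n}\Big(\frac1n\sum_{j=1}^n\|x_j-y_{\sigma(j)}\|^p\Big)^{1/p},
\qquad
\rho_p(X,Y)=\min_{g\in H}\W_p(gX,Y).
\]
By Birkhoff's theorem, $\W_p$ is the Wasserstein distance between the empirical measures. The distance $\rho_2$ is the RMSD. We define the \emph{resolution} of the invariants of degree $D$ to be
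\[
\res_p(D,n)=\max\{\rho_p(X,Y):\ X,Y\in\B_n,\ X\sim_DY\}.
\]
The letters $c,C$ denote positive constants that depend at most on $p$ and may change from line to line. We write $r_t$ for the rotation by the angle $t$ about $e_3$, and $SO(2)$ for the group of these rotations.

\section{Degree Bounds for Approximate Separation}
We prove the lower bound in Subsection~\ref{sub:lower} and state the matching upper bound in Subsection~\ref{sub:upper}. The case $p=1$ is treated in Subsection~\ref{sub:one}.

\subsection{Lower Bound}\label{sub:lower}

\begin{theorem}\label{thm:lower}
Let $1<p<\infty$, $D\ge1$ and $n\ge72D^{(3p-2)/(2p-1)}$. For each of the four groups $H$,
\[
\res_p(D,n)\ \ge\ c\,D^{-p/(2p-1)}.
\]
\end{theorem}

The construction uses rings of points that lean in one direction and have no other low frequency.

\begin{lemma}\label{lem:ring}
Let $N\ge3$ and $m=\lfloor(N-1)/2\rfloor$. There is a multiset $\zeta_1,\dots,\zeta_N$ of unit complex numbers, closed under conjugation, with $\sum_k\zeta_k=m/5$ and $\sum_k\zeta_k^j=0$ for $2\le j\le m$.
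\end{lemma}
\begin{proof}
Let $Q$ be the Taylor polynomial of degree $m$ of $e^{-mz/5}$. For $|z|\le1$,
\[
|Q(z)-e^{-mz/5}|\le\frac{(m/5)^{m+1}}{(m+1)!}\,e^{m/5}\le(e/5)^{m+1}e^{m/5}<e^{-m/5},
\]
so $Q$ has no zeros in the closed disc. Hence $z^NQ(1/z)/Q(z)$ is a Blaschke product of degree $N$, and it takes the value $-1$ at $N$ points of the circle. The real polynomial $Q(z)+z^NQ(1/z)$ therefore equals $\prod_k(1-\zeta_kz)$ with $|\zeta_k|=1$. It also equals $e^{-mz/5}+O(z^{m+1})$. Taking logarithms gives the power sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K$ and $q$ be the smallest even integers with $K\ge4D^{(p-1)/(2p-1)}$ and $q\ge4D^{p/(2p-1)}$. Then $Kq>D$, $K\le6q^{1-1/p}$, and $n\ge12KD\ge2q$. Apply Lemma~\ref{lem:ring} with $N=\lfloor n/(4K)\rfloor$, so that $m\ge D$ and $\sum_k\zeta_k\ge N/20$. Write points of $\R^3$ as $(w,z)\in\C\times\R$, and define the multiset
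\[
A=\Big\{\Big(\tfrac{(-1)^j}3\,\zeta_k,\ \tfrac13\cos\tfrac{\pi j}K\Big):\ 0\le j<2K,\ 1\le k\le N\Big\}.
\]
This is a stack of rings that lean in alternating directions. Let $P$ be the regular $q$-gon $\{(w,0):w^q=1\}$, with each vertex repeated $\lfloor n/(2q)\rfloor$ times. Each of $A$ and $P$ has between $n/4$ and $n/2$ points. Let $X(t)\in\B_n$ consist of $r_tA$, of $P$, and of the remaining points placed at the origin.

\emph{Step 1: $X(t)\sim_DX(0)$ for all $t$.}
We say that the moment $\sum w^a\bar w^bz^e$ has frequency $a-b$. Since $H\supseteq SO(2)$, an invariant of degree $\le D$ is a linear combination of products of moments with total degree $\le D$ and total frequency zero. Split each moment into the contributions of $r_tA$ and $P$, and expand. The contribution of $P$ vanishes unless $q$ divides $a-b$. The contribution of $r_tA$ is
\[
3^{-a-b-e}\,e^{\ii(a-b)t}\Big(\sum_k\zeta_k^{a-b}\Big)\Big(\sum_{j=0}^{2K-1}(-1)^{j(a-b)}\cos^e\frac{\pi j}K\Big).
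\]
The first sum vanishes if $|a-b|\ge2$, and the second vanishes if $|a-b|=1$ and $e<K$. In a nonzero term of the expansion, the total frequency $\nu$ of the factors from $r_tA$ therefore satisfies $q\mid\nu$ and $|\nu|K\le D<qK$. So $\nu=0$, and the term does not depend on $t$.

\emph{Step 2: the polygon determines the alignment.}
Fix $t=\pi/q$, and let $\rho=\rho_p(X(0),X(t))$ for $H=E(3)$. The other groups give distances at least as large. Both clouds have centroid zero, so the optimal translation has length $\le\rho$. Thus $\W_p(RX(0),X(t))\le2\rho$ for some $R\in O(3)$. The points of $P$ have norm $1$ and all other points have norm below $1/2$. Hence the average of $\dist(Rx,P)$ over $x\in P$ is at most $C\rho$.

If $R$ tilts the axis by the angle $\theta\le\pi/2$, this average is at least $\frac12\sin\theta$. So $R$ is within $C\rho$ of an orthogonal map that preserves the axis. That map sends $P$ to a rotated copy of $P$, whose vertices are within $C\rho$ of $P$. It follows that $R$ is within $C\rho$ of a symmetry of $P$. These symmetries are generated by $r_{2\pi/q}$, $w\mapsto\bar w$ and $z\mapsto-z$. The last two preserve $A$, because $K$ is even. We conclude that
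\[
\delta:=\W_p(X(s),X(t))\le C\rho\qquad\text{for some }s\in\tfrac{2\pi}q\Z .
\]

\emph{Step 3: turning the rings is expensive.}
For $K/4\le j\le3K/4$ let $\Gamma_j$ be the circle containing the $j$-th ring. Define $F(w,z)=(-1)^jw$ on $\Gamma_j$, and $F=0$ elsewhere. The average of $F$ over $X(s)$ is $\kappa e^{\ii s}$, where $\kappa\ge KN/(60n)\ge1/480$, and likewise for $X(t)$. These two averages differ by at least $c/q$.

Each $\Gamma_j$ is at distance at least $c/K$ from all points of the two clouds that do not lie on it. Therefore
\[
|F(x)-F(y)|\le\|x-y\|+(CK\|x-y\|)^p\qquad\text{for all }x\in X(s),\ y\in X(t).
\]
Averaging over an optimal matching gives $c/q\le\delta+(CK\delta)^p$. Hence $\delta\ge c\min\{q^{-1},q^{-1/p}/K\}\ge c/q$, and $\rho\ge cD^{-p/(2p-1)}$.
\end{proof}

\subsection{Upper Bound}\label{sub:upper}
Our main result is that no pair of clouds does worse than the example above.

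\begin{theorem}\label{thm:upper}
Let $1<p<\infty$. For each of the four groups $H$, and all $D,n\ge1$,
\[
\res_p(D,n)\ \le\ C\,D^{-p/(2p-1)}.
\]
\end{theorem}
\begin{proof}[Proof idea]
Write $D\approx KM$ with $K\le M$. The algebraic part of the proof is a dichotomy. Either one rotation matches all moments of degree $\le M$ exactly, or the problem reduces to a group $G\in\{SO(2),SO(3)\}$ that fixes the moments of degree $\le K$, and these moments already agree. In the first case the distance is $O(1/M)$.

In the second case we choose a random pair of poses from the two $G$-orbits. Its density is the square of a smoothed reproducing kernel. We show that the two clouds, blurred at scale $1/k$, then differ by $O(k/D)$ in expected total variation, for all $k\le M$ at once. Macaulay's theorem on Hilbert functions keeps logarithms out of this estimate. The scales $k\le K$ cost nothing, and moving the remaining mass scale by scale costs $O(1/M+K^{-1}M^{-1/p})$. The choice $K\approx M^{1-1/p}$ gives the theorem. The full proof is in Appendix~\ref{app:upper}.
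\end{proof}

The two theorems can be restated as a bound on the degree.

\begin{corollary}\label{cor:degree}
Let $1<p<\infty$ and $0<\eps<c$. Let $D_\eps$ be the smallest degree at which invariants separate all $X,Y\in\B_n$ with $\rho_p(X,Y)>\eps$. Then $D_\eps\le C\eps^{-2+1/p}$ for all $n$, and $D_\eps\ge c\,\eps^{-2+1/p}$ for $n\ge C\eps^{-3+2/p}$. For the RMSD this gives $D_\eps=\Theta(\eps^{-3/2})$ whenever $n\ge C\eps^{-2}$.
\end{corollary}

For comparison, without rotations the corresponding degree is $\Theta(\eps^{-1})$ for every $p$. The upper bound follows from Lemma~\ref{lem:transport} below. The lower bound is given by a regular $(D+1)$-gon and its rotation by $\pi/(D+1)$.

\subsection{The Case $p=1$}\label{sub:one}
Setting $p=1$ in the theorems would give the rate $1/D$. The true rate is slower, so rotations have an unbounded cost in this case too.

\begin{proposition}\label{prop:one}
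For each of the four groups $H$ and all sufficiently large $D$,
\[
c\,\frac{\log D}D\ \le\ \sup_n\res_1(D,n)\ \le\ C\,\frac{\log^2D}D .
\]
\end{proposition}
\begin{proof}[Proof idea]
For the lower bound we stack about $\log D$ regular polygons whose sizes satisfy no short integer relation, and turn them independently at random. No single rigid motion realigns most of them. The upper bound uses the random poses from the proof of Theorem~\ref{thm:upper}. The details are in Appendix~\ref{app:one}.
\end{proof}

\section{Approximation Bounds for Invariant Models}\label{sec:models}
Let $\mathcal M_D$ be the class of models $\phi\circ I$, where $I$ is a finite tuple of $H\times S_n$-invariant polynomials of degree $\le D$ and $\phi$ is continuous. For example, $\phi$ may be a multilayer perceptron. Let $\mathrm{Lip}_p$ be the set of functions $F:\B_n\to\R$ with $|F(X)-F(Y)|\le\rho_p(X,Y)$. The resolution determines the worst-case error of these models exactly.

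\begin{corollary}
For all $D$, $n$ and $p$,
\[
\sup_{F\in\mathrm{Lip}_p}\ \inf_{f\in\mathcal M_D}\ \max_{\B_n}|F-f|=\tfrac12\res_p(D,n).
\]
For $p=2$ this error is $O(D^{-2/3})$ for all $n$, and $\Theta(D^{-2/3})$ for $n\ge72D^{4/3}$.
\end{corollary}
\begin{proof}
Write $r=\res_p(D,n)$, and let $X,Y$ attain it. Every $f\in\mathcal M_D$ has $f(X)=f(Y)$, so its error on $F=\rho_p(X,\cdot)$ is at least $r/2$.

Conversely, let $F\in\mathrm{Lip}_p$, let $I$ be a basis of the invariants of degree $\le D$, and set
\[
\phi_\Lambda(w)=\min_{Z\in\B_n}\big(F(Z)+\Lambda\|w-I(Z)\|\big).
\]
Then $\phi_\Lambda\circ I\le F$. The minimizer for $w=I(X)$ satisfies $\|I(X)-I(Z)\|\le2/\Lambda$. By compactness, $\rho_p(X,Z)\le r+o(1)$ uniformly in $X$ as $\Lambda\to\infty$. Hence $\phi_\Lambda\circ I\ge F-r-o(1)$, and $\phi_\Lambda\circ I+r/2$ has error at most $r/2+o(1)$.
\end{proof}

\citet[Section~3]{hordan}, building on \citet{dymmaron}, show that two architectures can express every $SE(3)\times S_n$-invariant polynomial of degree $\le D$. The first is a Tensor Field Network with $2D$ layers and features of order $\le D$. The second is their one-layer variant of MACE, with $\ell_{\max}=\lfloor D/2\rfloor$ and $\nu_{\max}=\min\{D,n-1\}$. Corollary~\ref{cor:degree} now gives the following.

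\begin{corollary}
With $D=\lceil C\eps^{-3/2}\rceil$, both architectures separate all pairs in $\B_n$ whose RMSD under $SE(3)$ exceeds $\eps$, for every $n$.
\end{corollary}

This is only a sufficient condition. These architectures can also compute functions outside $\mathcal M_D$, to which Theorem~\ref{thm:lower} does not apply.

\section{Conclusion, Limitations and Future Work}
Invariants of degree $D$ determine a three-dimensional point cloud of any size up to RMSD of order $D^{-2/3}$, and no better in general. The same holds with the exponent $p/(2p-1)$ for all Wasserstein distances with $1<p<\infty$.

Several questions remain. At $p=1$ our bounds differ by a factor $\log D$. For the RMSD, we have not determined the resolution when $n$ lies between $\sqrt D$ and $D^{4/3}$. The algebraic part of the proof is specific to three dimensions. It also requires the invariants to agree exactly, so the effect of noise in the invariants is not covered.

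\begin{thebibliography}{99}\small
\bibitem[Barvinok(2002)]{barvinok} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2, 2002.
\bibitem[Batatia et~al.(2022)]{mace} I.~Batatia, D.~P. Kov\'acs, G.~Simm, C.~Ortner, G.~Cs\'anyi. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. \emph{NeurIPS}, 2022.
\bibitem[Bruns and Herzog(1998)]{bh} W.~Bruns, J.~Herzog. \emph{Cohen--Macaulay Rings}. Revised edition, Cambridge University Press, 1998.
\bibitem[Catala et~al.(2022)]{catala} P.~Catala, M.~Hockmann, S.~Kunis, M.~Wageringel. Approximation and interpolation of singular measures by trigonometric polynomials. arXiv:2203.10531, 2022.
\bibitem[Derksen and Kemper(2015)]{derksenkemper} H.~Derksen, G.~Kemper. \emph{Computational Invariant Theory}. Second edition, Springer, 2015.
\bibitem[Domokos(2007)]{domokos} M.~Domokos. Typical separating invariants. \emph{Transform. Groups} 12, 2007.
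\bibitem[Drautz(2019)]{drautz} R.~Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. \emph{Phys. Rev. B} 99, 2019.
\bibitem[Dym et~al.(2026)]{dym26} N.~Dym, T.~Amir, G.~C. Dang, C.~Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem[Dym and Maron(2021)]{dymmaron} N.~Dym, H.~Maron. On the universality of rotation equivariant point cloud networks. \emph{ICLR}, 2021.
\bibitem[Fournier and Guillin(2015)]{fournier} N.~Fournier, A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem[Hordan et~al.(2026)]{hordan} S.~Hordan, H.~Derksen, M.~Petrache, N.~Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
\bibitem[Kogan et~al.(2020)]{kogan} I.~A. Kogan, M.~Ruddy, C.~Vinzant. Differential signatures of algebraic curves. \emph{SIAM J. Appl. Algebra Geom.} 4, 2020.
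\bibitem[Kong and Valiant(2017)]{kong} W.~Kong, G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.
\bibitem[Kuijlaars(1995)]{kuijlaars} A.~Kuijlaars. Chebyshev-type quadrature and partial sums of the exponential series. \emph{Math. Comp.} 64, 1995.
\bibitem[Olver(1999)]{olver} P.~J. Olver. \emph{Classical Invariant Theory}. Cambridge University Press, 1999.
\bibitem[Rigollet and Weed(2019)]{rigollet} P.~Rigollet, J.~Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8, 2019.
\bibitem[Shapeev(2016)]{shapeev} A.~V. Shapeev. Moment tensor potentials: a class of systematically improvable interatomic potentials. \emph{Multiscale Model. Simul.} 14, 2016.
\bibitem[Shaska and Beshaj(2026)]{shaska} T.~Shaska, L.~Beshaj. Decoy and disclosure radii of invariant shape descriptors. arXiv:2610.08410, 2026.
\bibitem[Simon(2009)]{simon} B.~Simon. Weak convergence of CD kernels and applications. \emph{Duke Math. J.} 146, 2009.
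\bibitem[Thomas et~al.(2018)]{tfn} N.~Thomas, T.~Smidt, S.~Kearnes, L.~Yang, L.~Li, K.~Kohlhoff, P.~Riley. Tensor field networks. arXiv:1802.08219, 2018.
\bibitem[Weyl(1946)]{weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1946.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bound}\label{app:upper}
Until Subsection~\ref{app:final} we take $H=SO(3)$ and fix integers $1\le K\le M$. Let $\A_t$ be the span of the products of moments in which each factor has degree $\le M$ and the total degree is $\le t$. These spaces contain the constants, are stable under rotations, and satisfy $\A_s\A_t\subseteq\A_{s+t}$.

\subsection{Aligning the moments}

\begin{proposition}\label{prop:align}
There is an absolute constant $C_0$ with the following property. If $X\sim_DY$ and $D\ge C_0KM$, then after rotating $X$ and $Y$ one of the following holds.
\begin{enumerate}
\item[(a)] $X$ and $Y$ have the same moments of degree $\le M$.
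\item[(b)] There is $G\in\{SO(2),SO(3)\}$ such that all clouds in $GX\cup GY$ have the same moments of degree $\le K$, and the $G$-invariant elements of $\A_{6KM}$ agree on $X$ and $Y$.
\end{enumerate}
\end{proposition}

In this subsection we assume the hypotheses of the proposition, with $C_0\ge200$ sufficiently large. All implied constants are absolute.

Let $W_\ell$ be the real irreducible representation of $SO(3)$ of dimension $2\ell+1$, with an invariant norm, and let $R_\ell=W_\ell\otimes\C$. A \emph{covariant of order $\ell$} is a polynomial map $\Phi:\R^{3\times n}\to R_\ell$ that is $S_n$-invariant and $SO(3)$-equivariant. Since $\|\Phi\|^2$ is an invariant,
\begin{equation}\label{eq:norm}
\|\Phi(X)\|=\|\Phi(Y)\|\qquad\text{whenever }2\deg\Phi\le D .
\end{equation}
Let $\mathsf Y_\ell:\R^3\to W_\ell$ be the vector of solid harmonics. For an index $i=(k,\ell)$, the covariant
\[
v_i(Z)=\sum_j\|z_j\|^{2k}\,\mathsf Y_\ell(z_j)
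\]
has order $\ell_i=\ell$ and degree $d_i=2k+\ell$. The coordinates of the $v_i$ with $d_i=t$ span the same space as the moments of degree $t$.

We consider only indices with $d_i\le M$. Such an index is \emph{active} if $\ell_i\ge1$ and $v_i(X)\ne0$. It is \emph{low} if it is active and $d_i\le K$. For an inactive index, $v_i$ takes a single value on all rotations of $X$ and $Y$. We distinguish cases according to the symmetry of the low moments.

\begin{lemma}[Axial case]\label{lem:axial}
Suppose that low indices exist, and that the rotations about some axis fix $v_i(X)$ for all low $i$. Then (a) holds, or (b) holds with $G=SO(2)$.
\end{lemma}
\begin{proof}
Rotate $X$ so that the axis is $e_3$. Let $L_a$ denote the infinitesimal rotation about $a\in\R^3$, which depends linearly on $a$.

\emph{Step 1: using the axis as an extra variable.}
Fix a low $i$. The quadratic form $a\mapsto\|L_av_i(Z)\|^2$ is equivariant in $Z$, and at $Z=X$ it is a positive multiple of $a_1^2+a_2^2$. Subtracting a multiple of it from the identity, we get an equivariant symmetric matrix $Q(Z)$ of degree $\le2K$ with $Q(X)=e_3e_3^T$. The traces of $Q,Q^2,Q^3$ agree on $X$ and $Y$, so we may rotate $Y$ to have $Q(Y)=e_3e_3^T$.

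Define the \emph{cost} of a polynomial $P(Z,a)$ to be $\deg_ZP+K\deg_aP$. Suppose that $P$ is invariant under $S_n$ and under simultaneous rotations of $Z$ and $a$. If $P$ is even in $a$, write it as a polynomial in $Z$ and $aa^T$, and substitute $Q(Z)$ for $aa^T$. The result has degree at most the cost of $P$. It equals $P(X,e_3)$ on the orbit of $X$ and $P(Y,e_3)$ on the orbit of $Y$. Averaging it over the group shows that these values agree if the cost is $\le D$.

Applying this to products, we see that the odd $P$ of cost $\le D/2$ agree up to one common sign. If the sign is negative, we apply to $Y$ a half-turn about $e_1$, which changes the sign of all odd $P$ and preserves the even ones. Thus we may assume that
\begin{equation}\label{eq:pointed}
P(X,e_3)=P(Y,e_3)\qquad\text{for all invariant $P$ of cost}\le D/2 .
\end{equation}

\emph{Step 2: extracting frequencies.}
Let $\xi_{\ell,m}$, $|m|\le\ell$, be an orthonormal basis of $R_\ell$ with $r_t\xi_{\ell,m}=e^{\ii mt}\xi_{\ell,m}$, and write $v_i=\sum_mv_{i,m}\xi_{\ell_i,m}$. The projection onto $\xi_{\ell,m}$ is a Lagrange polynomial of degree $2\ell$ in $L_{e_3}$. So $|v_{i,m}|^2$ is the value at $a=e_3$ of an invariant of cost $\le6KM$, and it agrees on $X$ and $Y$. In particular, the set $S_i=\{m:v_{i,m}\ne0\}$ is the same for both clouds. It is symmetric because $v_i$ is real.

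Now interpolate only on $S_i$. For $m\in S_i$ this gives an equivariant polynomial in $(Z,a)$ that equals $v_{i,m}\xi_{\ell_i,m}$ at both $(X,e_3)$ and $(Y,e_3)$. Its cost is at most
\[
\omega_i:=d_i+K(|S_i|-1).
\]

A \emph{word} is a finite sequence of letters $(i,m)$ with $i$ active and $m\in S_i$. Its \emph{frequency} is $\sum m$, its \emph{cost} is $\sum\omega_i$, and its \emph{ratio} is the unit complex number $\prod v_{i,m}(Y)/v_{i,m}(X)$. Negating all the $m$ inverts the ratio. We claim that
\begin{equation}\label{eq:word}
\text{every word of frequency zero and cost}\le96KM\text{ has ratio }1 .
\end{equation}
To prove this we use the fact that $\xi_{\lambda,m}\otimes\xi_{\ell,m'}$ has a nonzero component in $R_{\lambda'}$ for $\lambda'=\max\{|\lambda-\ell|,|m+m'|\}$. Indeed, on the vectors of frequency $m+m'$ in $R_\lambda\otimes R_\ell$, the Casimir operator is a Hermitian tridiagonal matrix in the product basis, with nonzero off-diagonal entries. The order $\lambda'$ gives its smallest eigenvalue, and by Perron--Frobenius the corresponding eigenvector has no zero entry.

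Order the letters so that all partial frequencies lie in $[-M,M]$. Tensor the corresponding equivariant polynomials one at a time, projecting each time onto $R_{\lambda'}$. All orders stay $\le M$. At both clouds the result is the same nonzero multiple of $(\prod v_{i,m})\,\xi_{\lambda,0}$, for some $\lambda\le M$. Pairing with $\mathsf Y_\lambda(a)$ gives an invariant and adds at most $KM$ to the cost. Since $\mathsf Y_\lambda(e_3)$ is a nonzero multiple of $\xi_{\lambda,0}$, claim \eqref{eq:word} follows from \eqref{eq:pointed}.

\emph{Step 3: few frequencies.}
Call an active index \emph{rich} if $K(|S_i|-1)>d_i$. Suppose that no index is rich, so that $\omega_i\le2d_i$. The $SO(2)$-invariant elements of $\A_{6KM}$ are combinations of products of the $v_{i,m}$ with frequency zero and degree $\le6KM$. These products agree on $X$ and $Y$ by \eqref{eq:word}. For low $i$ we have $S_i=\{0\}$, and $v_i(X)=v_i(Y)$, again by \eqref{eq:word}. So (b) holds.

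\emph{Step 4: many frequencies.}
Otherwise choose a rich index $i_0$ for which $q=\gcd S_{i_0}$ is smallest. Put $S=S_{i_0}/q$, $b=\max S$ and $w=|S|-1\le2b$. From $qb\le d_{i_0}<Kw$ we get $q<2K$. Every letter now costs at most $4KM/q$. Indeed, $\omega_i\le2M$ if $i$ is not rich, and $\omega_i\le2K(|S_i|-1)\le4KM/q$ if it is.

The Cayley graph of $\Z/b\Z$ with generators $S$ is connected, and its closed neighborhoods have at least $w/2$ elements. The neighborhoods of every third vertex on a shortest path are disjoint, so the diameter is at most $6b/w$. After correcting by copies of $\pm b$, every integer $j$ is a sum of at most $|j|/b+12b/w$ elements of $S$. Since $\omega_{i_0}\le2Kw$, the frequency $jq$ is represented by a word of cost at most $4K|j|+24KM$.

Let $q_0$ be the greatest common divisor of the frequencies of all letters, and let $x\in q_0\Z$ with $|x|\le M$. Modulo $q$, the number $x$ is the frequency of a word with fewer than $q$ letters, and this word costs at most $4KM$. The remainder is $jq$ with $|j|\le M$. So $x$ is the frequency of a word of cost $\le32KM$.

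By \eqref{eq:word}, the ratio $\chi(x)$ of such a word depends only on $x$, and $\chi(x+x')=\chi(x)\chi(x')$ whenever $|x|,|x'|,|x+x'|\le M$. Hence $\chi(x)=e^{\ii xt}$ for some $t$. Applied to single letters, this says that $v_i(Y)=v_i(r_tX)$ for all active $i$. So (a) holds.
\end{proof}

For the remaining case we identify $R_\ell$ with the polynomials $F(z)$ of degree $\le2\ell$. M\"obius maps act on them by $\tau^*F=(\tau')^{-\ell}\,F\circ\tau$, and $SO(3)$ is the group of rotations of the Riemann sphere. The $2\ell$ zeros of a nonzero element of $W_\ell$ form antipodal pairs. If only two of them are distinct, the element is fixed by the rotations about the corresponding axis.

A \emph{rational covariant} of degree $\le t$ is a quotient $F=\Phi_1/\Phi_2$ of covariants of degree $\le t$ with $\Phi_2(X)\ne0$. Its order is the difference of the two orders. Its value $F_Z$ at a cloud $Z$ is a rational function of $z$, and primes denote derivatives in $z$. We use three facts.
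\begin{enumerate}
\item[(R1)] If $2t\le D$, then $F_Y$ is defined, and $F_X=0$ if and only if $F_Y=0$. This follows from \eqref{eq:norm}.
\item[(R2)] If $F$ has order zero, then $F_X$ has at most $2t$ poles, counted with multiplicity. This holds because the order of a nonzero covariant is at most its degree.
\item[(R3)] Let $F,\tilde F$ have orders $\lambda,\mu$ and degree $\le t$. The Jacobian $\mu F'\tilde F-\lambda F\tilde F'$ and the Hessian $2\lambda FF''-(2\lambda-1)F'^2$ are rational covariants of degree $O(t)$, with orders $\lambda+\mu-1$ and $2\lambda-2$. If $\lambda=0$, then $F'$ is one of order $-1$. This follows from the classical M\"obius equivariance of these expressions, after clearing denominators.
\end{enumerate}

\begin{lemma}[Non-axial case]\label{lem:nonaxial}
Suppose that there is no axis whose rotations fix $v_i(X)$ for all low $i$. Then (a) holds.
\end{lemma}
\begin{proof}
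There are low indices $i_1,i_2$, possibly equal, such that $f=v_{i_1}v_{i_2}$ has at least three distinct zeros at $X$. Let $\ell$ be the order of $f$.

\emph{Step 1: reduction to 26 indices.}
For active $i$ let $C_i=\{g\in SO(3):gv_i(X)=v_i(Y)\}$. We claim that if every $26$ of these sets intersect, then all of them do. The set $C_{i_1}\cap C_{i_2}$ is a coset of a finite subgroup of $SO(3)$. By the classification of these subgroups, it is a union of at most $12$ cosets of a cyclic group. In a cyclic group, pairwise intersecting cosets have a common element, by the Chinese remainder theorem. So if $\bigcap_iC_i$ were empty, each of the $12$ cosets would miss the intersection of two of the $C_i$. This would give at most $2+24$ sets with empty intersection.

Fix a set $I$ of at most $26$ active indices. It suffices to find a M\"obius map that carries $v(X)=(v_i(X))_{i\in I}$ to $v(Y)$. Indeed, such a map acts as $g\exp(\ii L_a)$ with $g\in SO(3)$ and $a\in\R^3$. The vector $\exp(\ii L_a)v(X)$ is then real, so it equals its conjugate $\exp(-\ii L_a)v(X)$. Since $\ii L_a$ is Hermitian, this forces $L_av(X)=0$, and so $gv(X)=v(Y)$.

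\emph{Step 2: an equivariant coordinate of low degree.}
Define
\[
\eta=\frac{2\ell ff''-(2\ell-1)f'^2}{f^2},
\qquad
u=\frac1\eta\Big(\ell\,\frac{\eta'}\eta+2\,\frac{f'}f\Big)^2 .
\]
At a zero of $f_X$ of multiplicity $k$, the quadratic differential $\eta_X\,dz^2$ has a double pole, with coefficient $k(k-2\ell)\ne0$. It thus has at least six poles, counted with multiplicity. A quadratic differential on the sphere has four more poles than zeros, so $\eta_X\,dz^2$ has a zero. At that point $f_X\ne0$, and hence $u_X$ has a pole.

So $u$ is a rational covariant of order zero and degree $O(K)$, and $u_X$ is not constant. By (R1) applied to $u'$, neither is $u_Y$. For $i\in I$ define the following rational covariants of order zero:
\[
\phi_i=v_i\,(u')^{\ell_i},\qquad
\theta_i=\frac{\phi_i'}{\phi_iu'}=\frac{v_i'u'+\ell_iv_iu''}{v_iu'^2},\qquad
s=\frac{\mathcal S(u)}{u'^2}.
\]
Here $\mathcal S(u)=u'''/u'-\frac32(u''/u')^2$ is the Schwarzian derivative, which is the Hessian of $u'$ divided by $-2u'^2$. By (R3), the degrees of $\phi_i$, $\theta_i$ and $s$ are $O(KM)$, $O(M)$ and $O(K)$ respectively.

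\emph{Step 3: comparing branches.}
Choose a small disc over which $u_X$ and $u_Y$ are unramified. Let $\alpha_1,\dots,\alpha_N$ be all the inverse branches of $u_X$ on this disc, and let $\alpha_0$ be one inverse branch of $u_Y$. Put $Z_0=Y$, and $Z_j=X$ for $j\ge1$. For $F$ of order zero write $F^j=F_{Z_j}\circ\alpha_j$. Let $y$ be a generic linear combination of $s$ and the $\theta_i$, so that $y^j=y^k$ implies $s^j=s^k$ and $\theta_i^j=\theta_i^k$ for all $i\in I$. Since $|I|\le26$, the degree of $y$ is $O(M)$. We claim that
\begin{equation}\label{eq:branch}
y^j=y^k\ \Longrightarrow\ \tau=\alpha_j\circ\alpha_k^{-1}\text{ is M\"obius, and }\ \frac{\tau^*v_i(Z_j)}{v_i(Z_k)}=\frac{\phi_i^j}{\phi_i^k}\in\{\pm1\}\ \text{ for }i\in I.
\end{equation}
We have $u_{Z_j}\circ\tau=u_{Z_k}$. The chain rule $\mathcal S(u\circ\tau)=(\mathcal S(u)\circ\tau)\tau'^2+\mathcal S(\tau)$ and the equality $s^j=s^k$ give $\mathcal S(\tau)=0$. So $\tau$ is M\"obius. The two quotients in \eqref{eq:branch} are equal by the ordinary chain rule. They are constant because $\theta_i^j$ is the logarithmic derivative of $\phi_i^j$. Finally, the squared norm on $W_{\ell_i}$ extends to a M\"obius invariant complex quadratic form. By \eqref{eq:norm} it takes the same nonzero value on $v_i(X)$ and $v_i(Y)$, so the constant has square $1$.

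Let $\Psi(t,w)$ be an irreducible polynomial with $\Psi(u_X,y_X)=0$. Its degree in $w$ is at most the number of poles of $u_X$, which is $O(K)$ by (R2). Its degree in $t$ is at most the number of poles of $y_X$, which is $O(M)$. Over the disc its roots in $w$ are simple, and they are the distinct functions among $y^1,\dots,y^N$. Written over a common denominator, $\Psi(u,y)$ has degree $O(M)O(K)+O(K)O(M)=O(KM)$. By (R1) it vanishes at $Y$ as well. After renumbering we therefore have $y^0=y^1$, and \eqref{eq:branch} gives signs $\epsilon_i$ with $\phi_i^0=\epsilon_i\phi_i^1$.

\emph{Step 4: removing the signs.}
Let $\Gamma$ be the group of M\"obius maps $\gamma$ with $u_X\circ\gamma=u_X$ and $y_X\circ\gamma=y_X$. It permutes $\alpha_1,\dots,\alpha_N$ freely. By \eqref{eq:branch}, its orbits are the classes of branches with equal $y^j$, and $\phi_{i,X}\circ\gamma=\chi_i(\gamma)\phi_{i,X}$ for characters $\chi_i:\Gamma\to\{\pm1\}$.

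It suffices to find $\gamma\in\Gamma$ with $\chi_i(\gamma)=\epsilon_i$ for all $i\in I$. Then \eqref{eq:branch}, applied to the branches $\gamma\circ\alpha_1$ and $\alpha_0$, gives the M\"obius map required in Step~1. By duality in $\{\pm1\}^I$, such a $\gamma$ exists provided that $\prod_{i\in I'}\epsilon_i=1$ for every $I'\subseteq I$ with $\prod_{i\in I'}\chi_i=1$.

Fix such an $I'$ and put $\Pi=\prod_{i\in I'}\phi_i$, so that $\Pi_X$ is $\Gamma$-invariant. Define
\[
P(t,w)=\frac1{|\Gamma|}\sum_{j=1}^N\Pi^j(t)\,\frac{\Psi(t,w)}{w-y^j(t)} .
\]
This is a polynomial of degree $O(K)$ in $w$. Its coefficients are sums over the fibers of $u_X$, so they extend to rational functions of $t$. We bound their growth. Where $u_X$ has a pole of order $k$, the differential $du_X$ has a pole of order $k+1\le2k$. Hence $|\Pi_X|/(1+|u_X|)^{52M}$ is bounded on the sphere. Also, if a polynomial is divided by $w-w_0$ for one of its roots $w_0$, each coefficient of the quotient is bounded by the sum of the absolute values of the original coefficients. (Divide from the top if $|w_0|\le1$, and from the bottom otherwise.)

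The coefficients of $P$ are thus bounded by a multiple of $(1+|t|)^{52M+\deg_t\Psi}$, for all but finitely many $t\in\C$. So they are polynomials of degree $O(M)$. The rational covariant
\[
\Pi\cdot\partial_w\Psi(u,y)-P(u,y)
\]
therefore has degree $O(KM)$. It vanishes at $X$ by Lagrange interpolation, and hence at $Y$ by (R1). Since $y^0=y^1$ and $\partial_w\Psi(t,y^1)\not\equiv0$, we get $\Pi^0=\Pi^1$. This says that $\prod_{i\in I'}\epsilon_i=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
If there is no low index, then (b) holds with $G=SO(3)$. Otherwise Lemma~\ref{lem:axial} or Lemma~\ref{lem:nonaxial} applies.
\end{proof}

\subsection{Coupling two orbits}\label{app:coupling}
Let $G$ be a closed subgroup of $SO(3)$, and let $h(t)$ be the dimension of the restriction of $\A_t$ to the orbit $GX$.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $a\ge0$ and $b\ge1$ be integers, and suppose that the $G$-invariant elements of $\A_{2a+4b}$ agree on $X$ and $Y$. Then there is a random pair $(Z,Z')\in GX\times GY$ such that
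\[
\mathbb E\,|f(Z)-f(Z')|\ \le\ \frac{2k}b\sqrt{\frac{h(a+2b)}{h(a)}}\ \int_Gf(gX)\,dg
\]
for every $k\le b$ and every $f\in\A_k$ that is nonnegative on $GX\cup GY$.
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be the invariant probability measures on $GX$ and $GY$. By averaging over $G$, they give the same integral to each element of $\A_{2a+4b}$. Choose $P_i\in\A_{t_i}$ such that, for every $t$, the $P_i$ with $t_i\le t$ form an orthonormal basis of the image of $\A_t$ in $L^2(\alpha)$. The function $\sum_{t_i\le t}P_i^2$ on $GX$ does not depend on the basis, so it is $G$-invariant. Therefore
\begin{equation}\label{eq:christoffel}
\sum_{t_i\le t}P_i^2=h(t)\qquad\text{on }GX .
\end{equation}
Let $\psi$ equal $1$ on $[0,a]$ and $0$ on $[a+b,\infty)$, and be linear in between. Set
\[
T(Z,Z')=\sum_i\psi(t_i)P_i(Z)P_i(Z'),\qquad\Sigma=\sum_i\psi(t_i)^2\ge h(a).
\]
We have $\iint T^2d\alpha\,d\beta=\iint T^2d\alpha\,d\alpha=\Sigma$. We take $(Z,Z')$ to have the law $\Sigma^{-1}T^2\,\alpha\otimes\beta$, which does not depend on $f$.

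Now fix $f$, and write $\bar f=\int f\,d\alpha$. Construct $\tilde P_j$, $\tilde t_j$ and $\tilde T$ in the same way from the measure $f\alpha$, and put $E(Z,Z')=T(Z,Z')-\tilde T(Z,Z')f(Z')$. Since $T$ and $\tilde T$ are symmetric,
\[
\big(f(Z)-f(Z')\big)\,T(Z,Z')=f(Z)E(Z,Z')-f(Z')E(Z',Z).
\]
Multiply by $T$, take absolute values, and integrate against $\alpha\otimes\beta$. Apply Cauchy--Schwarz to the two terms, with the nonnegative weights $f(Z)$ and $f(Z')$. The resulting integrands lie in $\A_{2a+4b}\otimes\A_{2a+4b}$, so in them $\beta$ can be replaced by $\alpha$. This gives
\begin{equation}\label{eq:cs}
\Sigma\cdot\mathbb E\,|f(Z)-f(Z')|\le2\Big(\iint f(Z)E(Z,Z')^2\,d\alpha\,d\alpha\Big)^{1/2}\Big(\iint f(Z)T(Z,Z')^2\,d\alpha\,d\alpha\Big)^{1/2}.
\end{equation}
The second integral is $\int f\sum_i\psi(t_i)^2P_i^2\,d\alpha$, which equals $\Sigma\bar f$ by \eqref{eq:christoffel}.

The first integral is the squared norm of $E\in\A_{a+b}\otimes\A_{a+2b}$ in $L^2(f\alpha)\otimes L^2(\alpha)$. The coefficient of $\tilde P_j\otimes P_i$ in $E$ is
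\[
\big(\psi(t_i)-\psi(\tilde t_j)\big)\,c_{ij},\qquad c_{ij}=\int P_i\tilde P_jf\,d\alpha .
\]
By orthogonality, $c_{ij}=0$ unless $\tilde t_j\le t_i\le\tilde t_j+k$, and in that range $|\psi(t_i)-\psi(\tilde t_j)|\le k/b$. Bessel's inequality gives $\sum_jc_{ij}^2\le\int P_i^2f\,d\alpha$. Summing over $t_i\le a+2b$ and using \eqref{eq:christoffel}, we bound the first integral by $(k/b)^2h(a+2b)\bar f$. Substituting both estimates in \eqref{eq:cs} proves the lemma.
\end{proof}

To control the growth of $h$ we use Macaulay's theorem \citep[Theorem~4.2.10]{bh}, in its iterated form. Let $N(m)$ be the Hilbert function of a commutative graded algebra that is finitely generated in degree one. Write
\[
N(m)=\sum_{i=i_0}^m\binom{i+c_i}{c_i},\qquad i_0\ge1,\quad 0\le c_{i_0}\le\dots\le c_m ,
\]
as can be done uniquely when $N(m)\ge1$. The theorem states that $N(m+k)\le\sum_{i=i_0}^m\binom{i+k+c_i}{c_i}$ for all $k\ge0$.

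\begin{lemma}[Growth]\label{lem:growth}
Let $p>1$. If $K$ is sufficiently large in terms of $p$, and $M\le K^{p/(p-1)}$, then $h(3KM)\le C\,h(KM)$.
\end{lemma}
\begin{proof}
Let $B$ be the restriction of $\A_M$ to $GX$, and let $N(m)=\dim B^m$ be the Hilbert function of $\bigoplus_mB^m$. Clearly $N(K)\le h(KM)$. In a product of moments from $\A_{3KM}$, we can merge pairs of factors of degree $\le M/2$ until at most one such factor is left. This leaves at most $6K$ factors, each in $\A_M$. So $h(3KM)\le N(6K)$.

On the orbit, an element of $\A_t$ is a polynomial of degree $\le t$ in the nine entries of $g$. Therefore
\begin{equation}\label{eq:poly}
h(t)\le(t+1)^9 .
\end{equation}
In the expansion of $N(K)$ we thus have $\binom{K+c_K}{c_K}\le(KM+1)^9$. The right side is bounded by a power of $K$ that depends only on $p$. For large $K$ this forces $c_K\le s$, where $s$ depends only on $p$.

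Apply Macaulay's theorem with $m=K$ and $k=5K$. The terms of the bound are nondecreasing in $i$, so those with $i>K/2$ make up at least half of the sum. For these $i$,
\[
\binom{i+5K+c_i}{c_i}\Big/\binom{i+c_i}{c_i}\le(1+5K/i)^{c_i}\le11^s .
\]
Hence $N(6K)\le2\cdot11^sN(K)$.
\end{proof}

\subsection{From blurred clouds to transport}\label{app:transport}
Let $\T^3=(\R/2\pi\Z)^3$, with its uniform probability measure.

\begin{lemma}\label{lem:transport}
Let $1\le p<\infty$. There are polynomials $\varphi_{k,y}$ on $\R^3$ of degree $<2^k$, indexed by $k\ge0$ and $y\in\T^3$, with the following properties. On the unit ball, $\varphi_{k,y}\ge0$ and $\int\varphi_{k,y}\,dy=1$. Moreover, put
\[
f_{k,y}(X)=\frac1n\sum_j\varphi_{k,y}(x_j),\qquad\Delta_k(X,Y)=\int|f_{k,y}(X)-f_{k,y}(Y)|\,dy .
\]
Then for all $X,Y\in\B_n$ and $J\ge0$,
\[
\W_p(X,Y)\le C2^{-J}+C\sum_{k=1}^J2^{-k}\Delta_k(X,Y)^{1/p}.
\]
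\end{lemma}
\begin{proof}
Let $\kappa_k$ be a probability density on $\T^3$ that is a trigonometric polynomial of total degree $<2^k$ and satisfies $\int|\theta|^p\kappa_k\le C2^{-kp}$. We can take a normalized product of three Jackson kernels $(\sin(m\theta/2)/\sin(\theta/2))^{2r}$, with a fixed integer $r>(p+1)/2$ and $m=\lceil2^k/(3r)\rceil$. Let $\Phi_k=\kappa_k*\kappa_{k+1}*\cdots$. This is again a density of degree $<2^k$ with $p$-th moment at most $C2^{-kp}$, and $\Phi_0=1$.

Lift the empirical measure of $X$ to a measure $\mu$ on $\T^3$, by spreading each point $x$ equally over the points $(\pm\arccos x_1,\pm\arccos x_2,\pm\arccos x_3)$. Lift $Y$ to $\nu$ in the same way. The coordinatewise cosine is $1$-Lipschitz, so $\W_p(X,Y)\le\W_p(\mu,\nu)$. Averaging $\Phi_k(y-\theta)$ over the sign changes of $\theta$ gives a polynomial $\varphi_{k,y}$ of degree $<2^k$ in $\cos\theta_1,\cos\theta_2,\cos\theta_3$. It is nonnegative on the unit ball, it integrates to $1$ in $y$, and $(\mu*\Phi_k)(y)=f_{k,y}(X)$.

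Let $\sigma_k=(\mu-\nu)*\Phi_k$. Its positive and negative parts have mass $\Delta_k/2$. Put $w_k=\W_p(\sigma_k^+,\sigma_k^-)$, so that $w_0=0$. Mass common to two measures can be left in place. Hence $\W_p(\mu*\Phi_J,\nu*\Phi_J)\le w_J$, and $\W_p(\sigma_k^+*\kappa_{k-1},\sigma_k^-*\kappa_{k-1})\le w_{k-1}$. The triangle inequality now gives
\[
\W_p(\mu,\nu)\le C2^{-J}+w_J,\qquad w_k\le w_{k-1}+C2^{-k}\Delta_k^{1/p},
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}
\begin{proof}
\emph{Reduction to $SO(3)$.}
Suppose that $X\sim_DY$ for $SE(3)$ or $E(3)$. Center both clouds and scale them by $1/2$. The new clouds lie in $\B_n$, and they agree on the invariants of degree $\le D$ of $SO(3)$ or $O(3)$, respectively. Their distance is at least half the original one.

Next suppose that $X\sim_DY$ for $O(3)$. The homogeneous $SO(3)$-invariants of even degree are $O(3)$-invariant, and so are the products of two of odd degree. Hence those of odd degree $\le D/2$ agree up to a common sign. So for $SO(3)$ we have $X\sim_{\lfloor D/2\rfloor}Y$ or $X\sim_{\lfloor D/2\rfloor}-Y$. It is therefore enough to treat $H=SO(3)$.

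\emph{Choice of parameters.}
Since $\rho_p\le2$ on $\B_n$, we may assume that $D$ is large. Set
\[
K=\big\lfloor(D/C_0)^{(p-1)/(2p-1)}\big\rfloor,\qquad M=\big\lfloor K^{p/(p-1)}\big\rfloor,\qquad J=\lfloor\log_2M\rfloor .
\]
Then $K\le M$, $C_0KM\le D$ and $M\ge cD^{p/(2p-1)}$. Let $X,Y\in\B_n$ with $X\sim_DY$. We apply Proposition~\ref{prop:align} and show that $\rho_p(X,Y)\le C/M$ in both cases.

\emph{Case (a).}
Here $\Delta_k(X,Y)=0$ for all $k\le J$, and Lemma~\ref{lem:transport} gives the bound.

\emph{Case (b).}
Let $(Z,Z')$ be the random pair of Lemma~\ref{lem:coupling} with $a=b=KM$. If $2^k\le K$, then $\Delta_k(Z,Z')=0$. For the other $k\le J$, apply that lemma to $f_{k,y}\in\A_{2^k}$ and integrate over $y$. Since $\int f_{k,y}\,dy=1$, Lemma~\ref{lem:growth} gives
\[
\mathbb E\,\Delta_k(Z,Z')\le C\,\frac{2^k}{KM}.
\]
By Lemma~\ref{lem:transport} and Jensen's inequality,
\[
\rho_p(X,Y)\le\mathbb E\,\W_p(Z,Z')\le\frac CM+C\sum_{2^k>K}2^{-k}\Big(\frac{2^k}{KM}\Big)^{1/p}\le\frac CM+\frac C{KM^{1/p}} .
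\]
The last term is at most $C/M$, because $K\ge M^{1-1/p}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
\begin{proof}
\emph{Upper bound.}
As above we may take $H=G=SO(3)$. Let $M=D$, $L=\lceil\log D\rceil$ and $b=\lfloor D/(4L)\rfloor$. By \eqref{eq:poly}, some $a\in\{0,2b,\dots,2(L-1)b\}$ satisfies $h(a+2b)\le(D+1)^{9/L}h(a)\le Ch(a)$. Since $2a+4b\le D$, Lemma~\ref{lem:coupling} gives $\mathbb E\,\Delta_k\le C2^k/b$ for $2^k\le b$. Lemma~\ref{lem:transport} with $J=\lfloor\log_2b\rfloor$ then gives $\rho_1(X,Y)\le C(J+1)/b\le C\log^2D/D$.

\emph{Lower bound.}
Let $K=\lceil20D/\log D\rceil$ and $s=\lfloor\frac1{10}\log K\rfloor$, so that $sK\ge D$ for large $D$. Choose integers $k_1,\dots,k_s\in[K,2K]$ with no integer relation $\sum\nu_ik_i=0$ such that $0<\sum|\nu_i|\le s$. This can be done greedily, since each choice has to avoid at most $8^s<K$ values.

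For $\theta\in[0,2\pi)^s$, let $X(\theta)$ consist of $s$ horizontal regular polygons of radius $1/2$ centered on the axis. The $i$-th polygon has $k_i$ vertices, height $i/(2s)$ and phase $\theta_i$. A nonzero moment of this polygon has frequency $\nu k_i$ and degree at least $|\nu|K$, for some integer $\nu$. Expand an invariant of degree $\le sK$ as in Step~1 of the proof of Theorem~\ref{thm:lower}. By the choice of the $k_i$, each polygon contributes total frequency zero to every nonzero term. Hence $X(\theta)\sim_DX(0)$ for all $\theta$.

Choose $\theta$ uniformly at random, and fix $g\in E(3)$ and a small constant $\delta>0$. The points of $gX(0)$ are at least $c/K$ apart. So their $2\delta/K$-neighborhood covers a fraction at most $C\delta$ of any circle of radius $1/2$. By Markov's inequality, a given polygon of $X(\theta)$ has at least half of its vertices in this neighborhood with probability at most $C\delta$. The polygons are independent, so this happens to at least $s/2$ of them with probability at most $2^s(C\delta)^{s/2}$. If $\delta$ is small enough, this is at most $K^{-7}$.

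Outside this event, at least one eighth of the points of $X(\theta)$ lie outside the neighborhood. Then $\W_1(gX(0),X(\theta))\ge\delta/(4K)$. Rigid motions that translate by more than $3$ give $\W_1\ge1$. The others have a $\delta/(8K)$-net of size $(CK/\delta)^6$, for the uniform distance on the unit ball. For large $K$, a union bound over the net gives a $\theta$ with
\[
\rho_1(X(0),X(\theta))\ge\frac\delta{8K}\ge c\,\frac{\log D}D .\qedhere
\]
\end{proof}

\end{document}
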